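# Preferences Single-Peaked on a Graph: Efficient Graph Recognition from Random Votes

Claude

*Autonomous unpublished manuscript*

## Abstract

When preferences are single-peaked on a graph, that graph describes how the voters perceive the space of alternatives. Sliwinski and Elkind showed that a tree can be recovered efficiently from a small random sample of votes. For general graphs, both fitting a sparsest graph and evaluating the likelihood are computationally hard. We show that, nevertheless, every connected graph can be learned in polynomial time. With $m$ candidates, our algorithm identifies the graph from $\tilde O(m/\lambda)$ uniformly random votes, where $\lambda$ is the smallest fraction of the domain that is lost by deleting an edge; for trees, $\lambda=1$. Whatever the value of $\lambda$, it needs only $\tilde O(m|E|/\epsilon)$ votes to find true edges that explain a $1-\epsilon$ fraction of the domain. Both bounds are tight up to logarithmic factors on families of planar graphs. We also give an algorithm for unknown, non-uniform vote distributions, with a nearly matching lower bound.

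## 1 Introduction

Collective decisions become easier when the voters agree on the structure of the set of alternatives, even if they disagree on which alternative is best. The classic example is single-peakedness on a line [Black, 1948]. More generally, a vote is *single-peaked on a graph* if, for every $k$, its top $k$ candidates induce a connected subgraph. Trees guarantee weak Condorcet winners [Demange, 1982], and suitable trees and cycles make hard committee selection rules tractable [Peters and Elkind, 2016; Peters and Lackner, 2020]. To benefit from such results, or just to see how the alternatives are related, one has to find the graph.

Whether a given profile is single-peaked on a tree can be decided in polynomial time [Trick, 1989]. However, a tree that fits a sample need not be the tree that describes the electorate. Sliwinski and Elkind [2019] therefore asked how many random votes are needed to find the tree that generated them. They proved that, with $m$ candidates, $O(m\log m)$ uniformly random votes suffice with high probability. For a line, the number of votes can be independent of $m$ [Kraiczy and Elkind, 2022].

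These results assume that the structure is known to be a tree, although this is part of what an observer would want to find out. Without this assumption the problem looks much harder. Every profile fits the complete graph, so no vote ever rules out an edge. Finding a fitting graph with the fewest edges is NP-hard [Escoffier *et al.*, 2020; see also Huang *et al.*, 2017]. Evaluating the likelihood of a graph amounts to counting the votes that are single-peaked on it, which is #P-complete [Arenas *et al.*, 2026].

Methods from neighbouring areas do not resolve the problem either. Learning constraints from uniformly random solutions is cryptographically hard in general [De *et al.*, 2012]. Algorithms that enumerate constraints [Feng *et al.*, 2025] take time exponential in their width, which here is the maximum degree. Abrahao *et al.* [2013] recover an arbitrary network from epidemic traces by reading off the first two vertices of each trace. This requires the traces to start everywhere, whereas a uniformly random vote on a path begins with a given end edge with probability only $2^{2-m}$.

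**Our contribution.** We give what is, to our knowledge, the first efficient algorithm for learning an arbitrary connected graph $G=(C,E)$ from random single-peaked votes. Let $\lambda(G)$ be the smallest fraction of the single-peaked votes that is lost when one edge is deleted.

- From $\tilde O(m/\lambda(G))$ uniformly random votes, our algorithm identifies $G$ in polynomial time (Theorem 7). For trees this is the bound of Sliwinski and Elkind up to logarithmic factors, but the algorithm is not told that $G$ is a tree.
- If $\lambda(G)$ is tiny, no algorithm can identify $G$ from few votes. Even then, $\tilde O(m|E|/\epsilon)$ votes suffice for the same algorithm to return a subgraph of $G$ that explains a $1-\epsilon$ fraction of the domain.
- Uniformity is not essential. Suppose only that each candidate who could be ranked next is ranked next with probability at least $\rho$. Then a second algorithm finds a subgraph that explains a $1-\epsilon$ fraction of the electorate from $\tilde O(m^2/(\rho\epsilon))$ votes (Theorem 8).
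- None of these three bounds can be improved in general by more than logarithmic factors, even with unlimited computation (Theorems 10 and 11).

## 2 Preliminaries

Let $C=\{1,\dots,m\}$, $m\ge3$, be a set of candidates. A *vote* $v$ is a ranking of $C$, and $v[k]$ is the candidate in position $k$. All graphs have vertex set $C$, and $N_G(c)$ is the set of neighbours of $c$ in $G$. A vote is single-peaked on $G$ if and only if every candidate other than $v[1]$ is ranked below one of its neighbours. We denote the set of these votes by $\mathcal D(G)$ and, for connected $G$, the uniform distribution on it by $\mathcal U(G)$. Votes are always sampled independently.

**Lemma 1.** *A vote in $\mathcal D(G)$ remains in $\mathcal D(G)$ if we (a) move a candidate up to a position that is still below one of its neighbours, or (b) swap two consecutive candidates that are not adjacent in $G$.*

*Proof.* In (a), no other candidate loses anyone ranked above it. In (b), the two candidates are not the top two, since those are adjacent, and every candidate keeps all of its higher-ranked neighbours. □

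Fix a distribution on $\mathcal D(G)$; unless stated otherwise, it is $\mathcal U(G)$. The *error* of a subgraph $H\subseteq G$ is $\mathrm{err}(H)=\Pr(v\notin\mathcal D(H))$. In the uniform case, for connected $H$, this equals the total variation distance between $\mathcal U(H)$ and $\mathcal U(G)$. We set
$$\lambda(e)=\mathrm{err}(G-e),\qquad \lambda(G)=\min_{e\in E}\lambda(e).$$
For example, $\lambda(G)=1$ for a tree and $\lambda(G)=1-2/m$ for a cycle.

Given $F\subseteq C\setminus\{c\}$, we say that $c$ is *$F$-stranded* in $v$ if $c\ne v[1]$ and no member of $F$ is ranked above $c$. Let $\mathrm{err}(c,F)$ be the probability of this event.

**Lemma 2.** *Let $H\subseteq G$, and let $E'$ be the set of edges of $G$ that are missing from $H$. Then $\mathrm{err}(H)$ and $\sum_{e\in E'}\lambda(e)$ are both at most $\sum_c\mathrm{err}(c,N_H(c))$. Also, $\lambda(xy)\le \mathrm{err}(x,N_H(x))+\mathrm{err}(y,N_H(y))$ for each $xy\in E'$.*

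*Proof.* The bound on $\mathrm{err}(H)$ is a union bound. Let $\mathcal E_{x,c}$ be the event that $x$ is the only $G$-neighbour of $c$ ranked above $c$. Then $\lambda(xc)=\Pr(\mathcal E_{x,c})+\Pr(\mathcal E_{c,x})$. For fixed $c$, the events $\mathcal E_{x,c}$ with $xc\in E'$ are disjoint, and each implies that $c$ is $N_H(c)$-stranded. □

## 3 Edge-Finding Algorithm

In this section votes are sampled from $\mathcal U(G)$. Given a candidate $c$ and a set $F$ of neighbours found so far, we show how to find another neighbour whenever $c$ is often $F$-stranded. There are two subroutines: the first assigns weights to candidates, and the second uses the weights to score potential edges.

**Intuition.** If $c$ and $x$ are not adjacent, then by Lemma 1 the candidate $x$ is equally likely to appear directly above $c$ and directly below $c$. An edge $cx$ creates a surplus of the first kind, from votes in which $x$ is the highest neighbour of $c$. However, this surplus can be cancelled by votes in which $x$ depends on $c$, and obscured by votes in which neither depends on the other. Both effects vanish if we discard the votes that have another neighbour of $c$ above the pair. Of course, we do not know these neighbours.

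Imagine instead marking each candidate $x$ with probability $z_x$, and counting the votes in which the only marked candidate above $c$ is its immediate predecessor. The key fact is that raising $z_x$ for a true neighbour never decreases the expected count. We therefore raise all weights gradually, and freeze those for which the data does not support this property. In the end the count is still large, and it is mostly accounted for by neighbours with weights close to 1, which is enough to expose an edge. Following the gradient of a multilinear function in this way is reminiscent of the continuous greedy method [Calinescu *et al.*, 2011].

**Weighted votes.** Fix $c$ and $F\subseteq N_G(c)$. Let $R=C\setminus(F\cup\{c\})$ and $M=N_G(c)\setminus F$. For $z\in[0,1]^R$ and $S\subseteq R$, write $\pi(S)=\prod_{x\in S}(1-z_x)$.

Consider a vote in which $c$ is $F$-stranded. Let $p$ be the candidate directly above $c$, and let $S$ be the set of candidates above $p$. For $x\in R$, define
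$$\varphi=z_p\,\pi(S),\qquad g_x=\mathbf 1[p=x]\,\pi(S),\qquad \ell_x=\mathbf 1[x\in S]\,z_p\,\pi(S\setminus\{x\}),$$
$$s_x=\mathbf 1[x\text{ is directly below }c]\,\pi(S\cup\{p\}),\qquad f_x=\mathbf 1[S\cap M=\emptyset]\,g_x .$$
On all other votes these functions are zero. Note that $\partial\varphi/\partial z_x=g_x-\ell_x$, so $g_x$ and $\ell_x$ are the gain and the loss from raising $z_x$. Only $f_x$ depends on $G$, and it is used only in the analysis. For $A\subseteq R$ we write $g_A=\sum_{x\in A}g_x$, and similarly for the other functions.

**Lemma 3.** *For every $z\in[0,1]^R$:*

*(a) $\mathbb E\,\ell_x\le\mathbb E\,g_x$ for each $x\in M$;*

*(b) $\mathbb E\,\varphi\le\mathbb E\,f_M$;*

*(c) $\sum_{y\in R}z_y\,\mathbb E\,s_y\le\sum_{x\in M}(1-z_x)\,\mathbb E\,f_x$.*

*Proof.* Fix a ranking $\sigma$ of $C\setminus\{c\}$. Let $x_1,\dots,x_r$ be its longest initial segment that avoids $F$, and let $\sigma^j$ be the vote obtained by inserting $c$ directly below $x_j$. Among the votes that extend $\sigma$, our functions vanish outside $\sigma^1,\dots,\sigma^r$. As the distribution is uniform, it suffices to prove each inequality for the sums over those $\sigma^j$ that lie in $\mathcal D(G)$. Write $\pi_j=\pi(\{x_1,\dots,x_j\})$. By telescoping, for every $k$,
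$$\sum_{j=k}^{r}z_{x_j}\prod_{k\le i<j}(1-z_{x_i})\le1. \tag{1}$$

For (a), the left-hand sum is zero unless $x=x_k$ and $\sigma^j\in\mathcal D(G)$ for some $k<j\le r$. In that case $\sigma^k\in\mathcal D(G)$ by Lemma 1(a), and (1) gives $\sum_{j>k}\ell_x(\sigma^j)\le\pi_{k-1}=g_x(\sigma^k)$.

For (b) and (c), we may assume that some $\sigma^j$ lies in $\mathcal D(G)$. Let $x_k$ be the first neighbour of $c$ in $\sigma$. Then $x_k\in M$, every $\sigma^j\in\mathcal D(G)$ has $j\ge k$, and $\sigma^k\in\mathcal D(G)$ by Lemma 1(a). Moreover, $f_{x_k}(\sigma^k)=\pi_{k-1}$. By (1), the left-hand sum in (b) is at most $\sum_{j\ge k}z_{x_j}\pi_{j-1}\le\pi_{k-1}$. Likewise, the left-hand sum in (c) is at most $\sum_{k\le j<r}z_{x_{j+1}}\pi_j\le\pi_k=(1-z_{x_k})\pi_{k-1}$. □

**Computing the weights.** Given a failure probability $\delta\in(0,1)$, set
$$\eta=\frac1{\lceil28\ln m\rceil},\qquad\alpha=1+\eta,\qquad t_j=\frac{\alpha^j}{m},\qquad J=\min\{j:t_j\ge7/8\},$$
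$$L=\lceil\ln(3Jm^4/\delta)\rceil,\qquad\theta=L/\eta .$$
We have $\eta<1/30$, $t_J<1$ and $J\le2(\ln m)/\eta$. Hence
$$\alpha^3\le2,\qquad\alpha^6\le1+7\eta,\qquad7\eta^2J\le1/2. \tag{2}$$
We split the $n\ge J+1$ input votes into batches $V_0,\dots,V_J$ of $b=\lfloor n/(J+1)\rfloor$ votes each, ignoring any remainder. A hat denotes the sum of a function over the batch under consideration.

**Algorithm 1** Compute weights for given $c$ and $F$

```
1: K ← R;  z_x ← t_0 for all x ∈ R
2: for j = 1, …, J do
3:     compute ĝ_x and ℓ̂_x on V_j for all x ∈ K, using the current z
4:     K ← { x ∈ K : α³·ĝ_x − ℓ̂_x ≥ 3θ }
5:     z_x ← t_j for all x ∈ K
6: end for
7: return (z, K)
```

**Scoring the edges.** For each vote in $V_0$ we toss a fair coin, once and for all. Depending on the outcome, we cut the vote into *blocks* occupying positions $\{1,2\},\{3,4\},\dots$ or positions $\{1\},\{2,3\},\{4,5\},\dots$; the last block may be a singleton. Given $c$, $F$ and $z$, the *score* of $x\in R$ is the sum of $g_x-2s_x$ over the votes of $V_0$ in which $\{c,x\}$ is a block.

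**Algorithm 2** Guess $G$ from uniformly random votes

```
1: H ← the empty graph on C
2: repeat
3:     for each candidate c do
4:         (z, K) ← output of Algorithm 1 for c and F = N_H(c)
5:         if some x ∈ K has score at least θ then
6:             add the edge cx to H for the smallest such x
7:     end for
8: until no edge was added in the last pass
9: return H
```

There are at most $m^2$ passes, and all numbers have polynomial bit length, so Algorithm 2 runs in polynomial time. Every pass reuses the same votes, which the next two lemmas take into account.

**Lemma 4.** *With probability at least $1-m^4e^{-L}$, Algorithm 2 adds only edges of $G$.*

*Proof.* Reveal $V_1,\dots,V_J$ and the coins. For each vote in $V_0$, reveal its sequence of blocks as unordered sets, and the internal order of each block that is an edge of $G$. By Lemma 1(b), the internal orders of the other two-element blocks are independent and uniform.

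Consider the *ideal run*, in which lines 5–6 ignore non-neighbours of $c$. Scores of neighbours depend only on the revealed data, so this data determines the ideal run.

Take a non-neighbour $x\in K$ at some point of the ideal run. Whenever $\{c,x\}$ is a block, the set $S$ of candidates above it has been revealed and is non-empty. If $S$ meets $F$, the vote contributes nothing to the score of $x$. Otherwise it contributes $\pi(S)$ or $-2\pi(S)$, according to the order of the block. The score is therefore $\sum_iw_iY_i$, where the $w_i\in[0,1]$ are fixed and the $Y_i$ are independent and uniform on $\{1,-2\}$.

The convex function $w\mapsto(e^{w/3}+e^{-2w/3})/2$ is at most 1 at both ends of $[0,1]$, so $\mathbb E\,e^{w_iY_i/3}\le1$. By Markov's inequality, the score reaches $\theta$ with probability at most $e^{-\theta/3}\le e^{-L}$. There are at most $m^4$ such scores. If none of them reaches $\theta$, the actual run coincides with the ideal run. □

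Now define
$$\kappa=\frac{336\,m\theta}{\eta b}=O\!\left(\frac{m\log^4m\,\log(m/\delta)}{n}\right).$$

**Lemma 5.** *Fix $c$ and $F\subsetneq N_G(c)$, let $d=|N_G(c)\setminus F|$, and suppose that $\mathrm{err}(c,F)>\kappa d$. Let $(z,K)$ be the output of Algorithm 1. With probability at least $1-6e^{-Ld}$, some $x\in K$ has score at least $\theta$.*

The failure probability is exponentially small in $d$; this will allow a union bound over all sets $F$.

*Proof.* For a function $Y$ of a vote, let $\bar Y=b\,\mathbb E\,Y$. The expectation is over a fresh vote, with any weights and sets in the definition of $Y$ held fixed. Let $K_j$ and $\Phi_j$ be the values of $K$ and $\bar\varphi$ after $j$ iterations.

*Step 1: sampling errors.* For $Y$ with values in $[0,1]$, put
$$\mathrm{dev}(Y)=\max\{\hat Y-\alpha\bar Y,\ \bar Y/\alpha-\hat Y\}.$$
We have $\mathbb E\,e^{\pm\eta\hat Y}\le\exp((e^{\pm\eta}-1)\bar Y)$, as well as $e^\eta-1\le\eta\alpha$ and $1-e^{-\eta}\ge\eta/\alpha$. Hence
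$$\mathbb E\,e^{\eta\,\mathrm{dev}(Y)}\le2. \tag{3}$$

At the start of iteration $j$, all members of $K_{j-1}$ have weight $t=t_{j-1}$, and no weight is larger. For $A\subseteq K_{j-1}$ we thus have $g_A\le1$ and $\ell_A\le kt(1-t)^{k-1}\le1$, where $k=|S\cap A|$. With respect to these weights and the batch $V_j$, define
$$\xi_j=\max\bigl\{\mathrm{dev}(Y)-|A|\theta:\ A\subseteq K_{j-1},\ Y\in\{g_A,\ell_A\}\bigr\}.$$
Taking $A=\emptyset$ shows that $\xi_j\ge0$. By (3),
$$\mathbb E\bigl[e^{\eta\xi_j}\mid V_1,\dots,V_{j-1}\bigr]\le1+4\sum_{A\neq\emptyset}e^{-L|A|}\le1+8me^{-L}.$$
Since $(1+8me^{-L})^J\le2$, Markov's inequality shows that, except with probability $2e^{-Ld}$,
$$\textstyle\sum_{j=1}^J\xi_j\le d\theta. \tag{4}$$
From now on we fix $V_1,\dots,V_J$ so that (4) holds.

*Step 2: $\Phi_J$ is large.* Consider iteration $j$, and let $A=K_j$ and $t=t_{j-1}$. The weights in $A$ increase by $\eta t$. Use primes for values after this change. By convexity,
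$$\pi'(S)\ge\pi(S)-\eta t\sum_{x\in S\cap A}\pi(S\setminus\{x\}).$$
Also, $z'_p=z_p+\eta t\,\mathbf 1[p\in A]\le\alpha z_p$. Therefore every vote satisfies
$$\varphi'\ge\varphi+\eta t\,(g_A-\alpha\ell_A). \tag{5}$$
Let $u=|A|\theta+\xi_j$. By the definition of $\xi_j$ and line 4 of Algorithm 1,
$$\bar\ell_A/\alpha\ \le\ \hat\ell_A+u\ \le\ \alpha^3(\alpha\bar g_A+u)-3|A|\theta+u\ \le\ \alpha^4\bar g_A+3\xi_j .$$
We take expectations in (5), and use $t\,g_A\le\varphi$ and (2), to obtain
$$\Phi_j\ \ge\ \Phi_{j-1}-\eta(\alpha^6-1)\,t\,\bar g_A-3\alpha^2\eta t\,\xi_j\ \ge\ (1-7\eta^2)\Phi_{j-1}-\xi_j .$$
Initially, $\varphi\ge\frac1m(1-\frac1m)^{m-2}\ge\frac1{3m}$ whenever $c$ is $F$-stranded. By (2) and (4),
$$\Phi_J\ge\frac{\Phi_0}2-d\theta\ge\frac{b\cdot\mathrm{err}(c,F)}{6m}-d\theta. \tag{6}$$

*Step 3: discarded neighbours matter little.* Let $D=M\cap(K_{j-1}\setminus K_j)$ and $u=|D|\theta+\xi_j$, and use the weights from the start of iteration $j$. By line 4 and Lemma 3(a),
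$$3|D|\theta\ \ge\ \alpha^3\hat g_D-\hat\ell_D\ \ge\ \alpha^3(\bar g_D/\alpha-u)-(\alpha\bar g_D+u)\ \ge\ \eta\,\bar g_D-3u .$$
Thus $\bar g_D\le(6|D|\theta+3\xi_j)/\eta$.

In the rest of the proof we use the final weights. Let $A=M\cap K_J$, $Q=\bar f_A$ and $Q'=\bar f_{M\setminus A}$. We have $f_x\le g_x$, and $g_x$ does not increase when weights are raised. Summing the last bound over $j$ therefore gives
$$Q'\le9d\theta/\eta. \tag{7}$$
By Lemma 3(b), we also have $Q+Q'\ge\Phi_J$.

*Step 4: some score is large.* For a vote together with its coin, let $X=g_x$ and $Y=s_x$ if $\{c,x\}$ is a block for some $x\in A$. Otherwise let $X=Y=0$. The scores of the members of $A$ add up to $\hat X-2\hat Y$, computed on $V_0$.

Two consecutive candidates form a block with probability $1/2$, so $\bar X=\bar g_A/2\ge Q/2$ and $\bar Y=\bar s_A/2$. The weights in $A$ are at least $7/8$, so Lemma 3(c) gives $\frac78\bar s_A\le\frac18Q+Q'$. Hence $\bar Y\le(Q+8Q')/14$.

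By (3), except with probability $4e^{-Ld}$, both $\mathrm{dev}(X)$ and $\mathrm{dev}(Y)$ are at most $d\theta$. In that case
$$\hat X-2\hat Y\ \ge\ \frac Q{2\alpha}-\frac{\alpha(Q+8Q')}7-3d\theta\ \ge\ \frac{Q+Q'}4-\frac{3Q'}2-3d\theta .$$
Our assumption on $\mathrm{err}(c,F)$ says that $b\cdot\mathrm{err}(c,F)/(24m)>14d\theta/\eta$. By (6) and (7),
$$\hat X-2\hat Y\ >\ \frac{14d\theta}\eta-\frac{d\theta}4-\frac{27d\theta}{2\eta}-3d\theta\ >\ d\theta .$$
Since $|A|\le d$, some member of $A$ has score at least $\theta$. □

Together, Lemmas 4 and 5 give the guarantee for Algorithm 2.

**Theorem 6.** *Let $G$ be a connected graph. With probability at least $1-\delta$, the graph $H$ returned by Algorithm 2 is a subgraph of $G$, and every candidate $c$ satisfies*
$$\mathrm{err}(c,N_H(c))\le\kappa\,|N_G(c)\setminus N_H(c)|.$$

*Proof.* The probability that the conclusion of Lemma 5 fails for some pair $(c,F)$ satisfying its hypothesis is at most $m\sum_{d\ge1}m^d\cdot6e^{-Ld}\le12m^2e^{-L}$. Adding the bound from Lemma 4 gives at most $3m^4e^{-L}\le\delta$.

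Suppose that neither failure occurs. Then $H\subseteq G$. In the last pass, every $c$ is examined with $F=N_H(c)$, and no score reaches $\theta$. So either the claimed inequality holds by Lemma 5, or $F=N_G(c)$ and both sides are zero. □

## 4 Graph Identification

We now bound the number of votes needed to recover the graph, first for the uniform distribution and then for distributions that are not known in advance.

### 4.1 Graph Identification from Uniform Votes

**Theorem 7.** *Let $G=(C,E)$ be any connected graph, let $\epsilon,\delta\in(0,1)$, and let the votes be sampled from $\mathcal U(G)$. Algorithm 2 runs in polynomial time, and with probability at least $1-\delta$ it returns a subgraph $H$ of $G$. Moreover,*

*(a) $O\bigl(\frac{m}{\lambda(G)}\log^4m\,\log\frac m\delta\bigr)$ votes suffice to ensure that $H=G$;*

*(b) $O\bigl(\frac{m|E|}{\epsilon}\log^4m\,\log\frac m\delta\bigr)$ votes suffice to ensure that $|\mathcal D(H)|\ge(1-\epsilon)|\mathcal D(G)|$.*

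*Proof.* Let $E'$ be the set of missing edges. By Theorem 6 and Lemma 2, both $\mathrm{err}(H)$ and $\lambda(G)|E'|$ are at most $2\kappa|E'|$. If $2\kappa<\lambda(G)$, this forces $E'=\emptyset$. If $2\kappa|E|\le\epsilon$, it gives $\mathrm{err}(H)\le\epsilon$. □

The algorithm does not need to know $\lambda(G)$, $|E|$ or $\epsilon$. With high probability it reports no false edges, however small the sample. In particular, a cycle in its output is reliable evidence that the underlying graph is not a tree.

### 4.2 Graph Identification under an Unknown Distribution

Some assumption on the distribution is needed, since a unanimous electorate reveals only one edge. The analysis of Sliwinski and Elkind [2019] rests on the observation that, once the parent of a candidate has been ranked, the candidate comes next with probability at least $1/m$. We adopt this property as our only assumption.

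A distribution on $\mathcal D(G)$ is *$\rho$-diffuse* if the following holds for all $k\ge1$. Conditioned on any values of $v[1],\dots,v[k]$ that have positive probability, every other candidate adjacent to one of them is ranked in position $k+1$ with probability at least $\rho$.

The distribution $\mathcal U(G)$ is $1/m$-diffuse, because moving such a candidate up to position $k+1$ is allowed by Lemma 1(a) and maps at most $m$ votes to each vote. The graph version of the model of Conitzer [2009], in which the next candidate is chosen uniformly among the eligible ones, is also $1/m$-diffuse. Peaks may be distributed arbitrarily, and mixtures of $\rho$-diffuse distributions are $\rho$-diffuse. Thus the electorate may consist of any number of groups with different unknown biases.

Fix $c$ and a set $K\subseteq C\setminus\{c\}$ of possible neighbours. A candidate $x$ *leads* a vote if it is the highest-ranked member of $K$ and is ranked above $c$. It is *confirmed* if it leads some input vote in which $c$ is directly below it. Let $r=\lceil\rho^{-1}\ln(2m^2/\delta)\rceil$.

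**Algorithm 3** Guess $G$ from $\rho$-diffuse votes

```
1: H ← the empty graph on C
2: for each candidate c do
3:     K ← C \ {c}
4:     while some unconfirmed x ∈ K leads at least r votes do
5:         remove the smallest such x from K
6:     end while
7:     add the edge cx to H for every confirmed x ∈ K
8: end for
9: return H
```

**Theorem 8.** *Suppose that Algorithm 3 is given $n$ votes from a $\rho$-diffuse distribution on $\mathcal D(G)$. It runs in polynomial time. With probability at least $1-\delta$, its output $H$ is a subgraph of $G$, contains every edge with $\lambda(e)>16mr/n$, and satisfies $\mathrm{err}(H)\le8m^2r/n$. In particular, $O\bigl(\frac{m^2}{\rho\epsilon}\log\frac m\delta\bigr)$ votes suffice for error $\epsilon$.*

*Proof.* The running time is clear. Fix $c$. As long as $K\supseteq N_G(c)$, every confirmed candidate is a neighbour of $c$, because in some vote it is the only member of $K$ above $c$.

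Reveal each vote from the top, stopping as soon as $c$ or a neighbour of $c$ has appeared. Consider the *ideal run* of the while loop, which removes the smallest non-neighbour that leads at least $r$ votes for as long as there is one. Throughout this run $K\supseteq N_G(c)$, so the revealed data determines all leaders and hence the run itself.

Suppose that a neighbour $x$ leads at least $r$ votes at some stage of the ideal run, and take the first such stage. The revealed part of each of these votes ends with $x$. Independently in each of them, $c$ comes next with probability at least $\rho$. So, except with probability $(1-\rho)^r\le\delta/(2m^2)$, the candidate $x$ is confirmed at this stage. It then stays confirmed, since it continues to lead these votes. Hence, with probability at least $1-\delta/2$, the actual run coincides with the ideal run for every $c$, and $H\subseteq G$.

In this case, let $F_c$ be the final set of confirmed candidates for $c$. Every input vote in which $c$ is $F_c$-stranded is led by an unconfirmed candidate, so there are at most $mr$ such votes. On the other hand, fix a pair $(c,F)$ with $\mathrm{err}(c,F)>8mr/n$. By the Chernoff bound, the probability that $c$ is $F$-stranded in at most $mr$ input votes is at most $e^{-mr}$. The sum over all pairs is at most $m(2e^{-r})^m\le\delta/2$.

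Thus, with probability at least $1-\delta$, we have $\mathrm{err}(c,N_H(c))\le\mathrm{err}(c,F_c)\le8mr/n$ for all $c$. Lemma 2 completes the proof. □

## 5 Lower Bounds

If $e$ is not a bridge, then $\mathcal U(G)$ and $\mathcal U(G-e)$ are at total variation distance $\lambda(e)$. An algorithm that identifies each of the two graphs with probability $3/4$ therefore needs at least $1/(2\lambda(e))$ votes. Bridges have $\lambda(e)=1$. In this sense, Theorem 7(a) is within a factor of $\tilde O(m)$ of optimal for every graph. We now show that the factor $m$ cannot be removed, and that Theorems 7(b) and 8 are also nearly tight.

An algorithm *$\epsilon$-learns* a family of graphs with associated distributions if, for each member, with probability at least $3/4$ it returns a subgraph with error at most $\epsilon$. We use a form of the standard argument of Assouad [1983].

**Lemma 9.** *Let $e_i^0,e_i^1$, $i=1,\dots,s$, be distinct pairs of candidates. For each $\beta\in\{0,1\}^s$, let $G_\beta$ be a graph that contains $e_i^{\beta_i}$ but not $e_i^{1-\beta_i}$ for all $i$, and let $\mu_\beta$ be a distribution on $\mathcal D(G_\beta)$. Suppose that*

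*(i) changing one bit of $\beta$ changes $\mu_\beta$ by at most $\tau$ in total variation distance;*

*(ii) every subgraph of $G_\beta$ that omits more than $s/4$ of the edges $e_i^{\beta_i}$ has error greater than $\epsilon$.*

*Then $\epsilon$-learning this family requires at least $1/(8\tau)$ votes.*

*Proof.* Choose $\beta$ uniformly, and guess $\beta_i=1$ exactly when $e_i^1$ is in the output. By (ii), the expected number of correct guesses is at least $9s/16$. By (i), with $n$ votes each guess is correct with probability at most $(1+n\tau)/2$. Hence $n\tau\ge1/8$. □

**Theorem 10.** *For every integer $j\ge1$ there is a $\gamma>0$ with the following property. For all large $m$, there is a family of planar graphs with $|E|\le2m$ and $\lambda(G)\ge\gamma m^{-j}$ such that $\epsilon$-learning it from uniform votes, with $\epsilon=\gamma m^{1-j}$, requires at least $\gamma m^{j+1}$ votes. In particular, on this family exact identification requires $\Omega(m/\lambda(G))$ votes, and $\epsilon$-learning requires $\Omega(m|E|/\epsilon)$ votes.*

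*Proof.* Implicit constants may depend on $j$. A *gadget* consists of a path $a,p_1,\dots,p_j,q,a'$ and two further vertices $h$ and $c$. We call $a$ its *entry* and $a'$ its *exit*. The vertex $h$ is adjacent to $a$, $a'$, $q$, $c$ and, if $j\ge2$, to $p_j$. There is also one *special edge*, which is either $cp_j$ or $cq$.

Take $s=\lfloor m/(20(j+4))\rfloor$ gadgets, with $\beta_i$ selecting the special edge of gadget $i$. Identify each exit with the next entry. Attach leaves to the last exit until there are $B=\lfloor m/10\rfloor$ vertices; this uses $\Theta(m)$ leaves. Call the result the *body*. To obtain $G_\beta$, attach a path of $m-B$ further vertices, the *tail*, to the first entry $a_0$. This graph is planar and has at most $2m$ edges.

*The peak is almost always in the tail.* A *rooted order* is a single-peaked ranking of the body that starts with $a_0$. Let $Z$ be the number of rooted orders.

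Take any single-peaked ranking of the body. Starting at $a_0$, repeatedly step to the highest-ranked neighbour until the top is reached. Moving this path to the front, in the order traversed, gives a rooted order. The original ranking can be recovered from the result and the set of positions that the path occupied. So the body has at most $2^BZ$ single-peaked rankings, and at most $\binom mB2^BZ$ votes have their peak in the body.

The number of votes with their peak in the tail is $Z\sum_{k<m-B}\binom{m-1}k\ge2^{m-2}Z$. Since $\binom mB\le2^{m/2}$, the peak is in the tail with probability $1-2^{-\Omega(m)}$. We condition on this event, which changes probabilities by only $2^{-\Omega(m)}$. A vote then consists of a uniformly random rooted order and an independent choice of positions for the tail, whose distribution does not depend on $\beta$.

*The gadgets are independent.* A rooted order induces on each gadget a single-peaked ranking that starts with the entry; call this a *local order*. Fix all local orders. The rooted orders that induce them are the linear extensions of a rooted tree, in which each local order forms a chain and the leaves are children of the last exit. By the hook length formula [Knuth, 1998, Section 5.1.4, Exercise 20], their number is $B!$ divided by the product of the sizes of all subtrees.

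Suppose that the exit of gadget $i$ has position $k$ in its local order. Then the vertex in position $k'\ge2$ of that order has subtree size
$$(j+6-k')+W_i\,\mathbf 1[k'\le k],$$
where $W_i=\Theta(m)$ is the number of body vertices beyond this exit. The count thus factorises over the gadgets, so the local orders are independent, and each has weight $\Theta(m^{1-k})$. A gadget has $O(1)$ local orders, and the smallest possible $k$ is 3. Hence a local order with the exit in position $k$ has probability $\Theta(m^{3-k})$.

*Every edge matters.* The local order $(a,p_1,\dots,p_j,q,a',c,h)$ has probability $\Theta(m^{-j})$, and it needs every edge of the path as well as the special edge. Each edge at $h$ is needed by an order beginning with $(a,h,a',c)$, $(a,h,a',p_j)$ or $(a,h,q,a')$, and such orders have probability $\Omega(1/m)$. Edges outside the gadgets are bridges. So $\lambda(G_\beta)=\Omega(m^{-j})$.

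By independence, omitting more than $s/4$ special edges causes error at least $1-(1-\Omega(m^{-j}))^{s/4}=\Omega(m^{1-j})$. This gives condition (ii) of Lemma 9.

*The special edges are hard to distinguish.* Consider a local order that is valid for exactly one choice of the special edge, say $cx$. If $c$ were above $x$, then $h$ would be above $c$. Then $x$ would have the neighbour $h$ or $a$ above it, and the edge $cx$ would not be needed. So $c$ is below $x$ and, since the edge is needed, above $h$.

The vertices above $c$ therefore form an initial segment of the path that contains $p_j$. This segment does not contain $q$, as otherwise the order would be valid for both choices. So the order begins with $(a,p_1,\dots,p_j,c)$. The exit needs $q$ or $h$ above it, so its position is at least $j+4$.

Such orders have total probability $O(m^{-j-1})$, and all other local orders have the same weight under both choices. Condition (i) thus holds with $\tau=O(m^{-j-1})$, and Lemma 9 applies. □

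**Theorem 11.** *Let $m\ge5$, $\rho\le1/(2m)$ and $\epsilon\le1/32$. Any algorithm that $\epsilon$-learns all graphs under all $\rho$-diffuse distributions needs $\Omega(m^2/(\rho\epsilon))$ votes.*

*Proof.* Let $k=\lfloor(m-1)/4\rfloor$, and choose distinct candidates $u$ and $x_i,y_i,h_j,c_j$ for $1\le i,j\le k$. Start with the complete graph and delete all edges $h_jc_j$. For each pair $(i,j)$, delete one of $x_ic_j$ and $y_ic_j$, as specified by a bit of $\beta\in\{0,1\}^{k^2}$. This defines $G_\beta$.

To sample from $\mu_\beta$, first draw a *script*. With probability $1-32\epsilon$ it is $(u)$. Otherwise it is $(h_j,x_i,y_i,c_j)$ for a uniformly random pair $(i,j)$. The vote starts with the first entry of the script. At each later step, every unranked candidate with a ranked neighbour receives probability $\rho$. The remaining probability, which is at least $1/2$, is added to a *favourite*. If the vote so far is a proper initial segment of the script, the favourite is the next entry. Otherwise it is $u$ or, once $u$ is ranked, the smallest unranked candidate. The favourite always has a ranked neighbour, so $\mu_\beta$ is a $\rho$-diffuse distribution on $\mathcal D(G_\beta)$.

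A vote begins with $(h_j,x_i,y_i,c_j)$ with probability at least $4\epsilon/k^2$, and it then needs the edge selected by bit $(i,j)$. These events are disjoint, so condition (ii) of Lemma 9 holds.

Now change bit $(i,j)$, and couple the two processes using the same script. A step is affected only if the peak is $h_j$, the candidate $u$ is unranked, and $x_i$ or $y_i$ is ranked. At such a step the processes separate with probability at most $\rho$. It remains to bound the expected number of such steps.

For every script, the expected number of steps taken while $u$ is unranked is at most 5: three on the script and two after leaving it. We use this bound for the script $(i,j)$. For a script $(i',j)$ with $i'\ne i$, the probability that $x_i$ or $y_i$ is ranked before $u$ is at most $10\rho$. After that, at most two further steps are expected until $u$ is ranked. Since $20\rho\le3/k$, condition (i) holds with
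$$\tau=\rho\left(\frac{32\epsilon}{k^2}\cdot5+\frac{32\epsilon}k\cdot20\rho\right)\le\frac{256\rho\epsilon}{k^2}.$$
Lemma 9 gives the claim. □

## 6 Conclusions

We have shown that learning the structure behind single-peaked preferences does not require this structure to be a tree. Every connected graph can be recovered in polynomial time, apart from edges that almost no vote uses. For uniform votes the sample size is optimal, up to logarithmic factors, as a function of $m$ and $\lambda(G)$. Polynomially many votes also suffice for unknown $\rho$-diffuse distributions with inverse-polynomial $\rho$.

Several questions remain open. We have not optimised the constants or the logarithmic factors in Theorem 7. Part (b) of that theorem is nearly tight for sparse graphs, but for dense graphs and constant $\epsilon$ our bounds leave a gap between $\Omega(m^2)$ and $\tilde O(m^3)$. Our lower bounds for approximate recovery concern algorithms that avoid false edges, and an efficient algorithm that tolerates such edges might need fewer votes. Finally, it would be useful to handle electorates in which a constant fraction of the voters disregard the graph altogether.
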